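# Compatibility of Dirichlet and Neumann data in kernel-based interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** — We ask whether the values and the normal derivative on a closed analytic hypersurface of $\mathbb R^d$ can be prescribed independently in the Hilbert space of an isotropic kernel. This is never possible if the spectral measure integrates $e^{a|\xi|^{2/3}}$ for every $a$. The condition is sharp: for densities of the type $e^{-a|\xi|^\alpha}$ with $\alpha\leqslant 2/3$, we prove a trace theorem for Cauchy data of any order. We also find the rate of decay of the canonical correlations between the two kinds of data, and their exact limit at the critical exponent. In this family of kernels, the mutual information is finite exactly for plane curves and $\alpha<1/3$.

**Résumé.** — Peut-on prescrire indépendamment les valeurs et la dérivée normale sur une hypersurface analytique fermée, dans l'espace d'un noyau isotrope ? Nous montrons que le seuil est une décroissance spectrale en $e^{-a|\xi|^{2/3}}$ et nous estimons les corrélations canoniques entre ces deux types de données.

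## Contents

1. Introduction
2. The angle between two boundary problems
3. A family of test functionals
4. The obstruction for smooth kernels
5. A trace theorem
6. Consequences for Gaussian fields
7. The example of the circle

## 1. Introduction

The subject of this article is the enforcement of two boundary conditions at once in kernel-based interpolation. Let $\mathcal H$ be the reproducing kernel Hilbert space of an isotropic kernel on $\mathbb R^d$, $d\geqslant2$, with spectral measure $\tau$. Let $\Gamma$ be a compact connected real-analytic hypersurface without boundary, with outward normal $n$. We call the Dirichlet and Neumann problems on $\Gamma$ *compatible* if, for all $h_0,h_1\in\mathcal H$, some $h\in\mathcal H$ satisfies

$$h=h_0\quad\text{and}\quad\partial_nh=\partial_nh_1\quad\text{on }\Gamma .$$

B. Gauthier and X. Bay [3, Section 7] solve the two problems separately on a circle, for the Gaussian kernel, and then combine them through a third integral operator. They note that the computation extends to other isotropic kernels. It is natural to ask when data that are admissible for each problem remain admissible for the combined one. On a hyperplane they always do, because a reflection shows that the two problems are orthogonal. On a closed hypersurface the answer depends on the kernel.

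Our first result (Theorem 4.1) is that compatibility fails on every $\Gamma$ as soon as

$$\int e^{a|\xi|^{2/3}}\,d\tau(\xi)<\infty\quad\text{for all }a>0. \tag{1.1}$$

No regularity of $\tau$ is required. The Gaussian, inverse multiquadric and band-limited kernels are all covered.

To see that (1.1) is sharp, we consider the spectral densities

$$S(\xi)=\langle\xi\rangle^{-\beta}e^{-a\langle\xi\rangle^\alpha},\qquad\langle\xi\rangle=(1+|\xi|^2)^{1/2},\quad a,\alpha>0,\quad\beta\in\mathbb R. \tag{1.2}$$

For $\alpha\leqslant2/3$, compatibility holds on every $\Gamma$, and for any number of normal derivatives (Theorem 5.2). Moreover, the canonical correlations $c_j$ between the two kinds of data satisfy (Theorem 6.2)

$$c_j\asymp j^{-\frac{2-3\alpha}{2(d-1)}}\quad\text{if }\alpha<\tfrac23,\qquad\qquad c_j^2\longrightarrow\frac{2a^3\kappa^2}{27+2a^3\kappa^2}\quad\text{if }\alpha=\tfrac23,$$

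where $\kappa$ is the largest modulus of a principal curvature of $\Gamma$.

Let us place these results among earlier ones. For Matérn kernels, $\mathcal H$ is a Sobolev space and compatibility is the classical trace theorem [11]; see [16] for more general weights of polynomial growth. Restrictions of radial kernels to spheres are studied in [13]. For other submanifolds and kernels of finite smoothness, see [2] and the recent article [5]. In Gevrey classes, Whitney extension theorems such as [1] allow one to prescribe jets, but they concern a union or an intersection over $a$, whereas our question concerns one fixed Hilbert space. The problem is analogous to that of the angle between past and future in prediction theory [6, 8]. The role of curvature recalls the spectral asymptotics of double layer potentials [12]. We know of no earlier answer for kernels of infinite smoothness.

Several of our tools are borrowed. Conjugation by subexponential Fourier multipliers comes from the Gevrey theory of hyperbolic equations (see for instance [9]). The curve used in Section 3 is Poincaré's parameterization of a separatrix. Section 4 uses the principle that complex tangential derivatives count for one half [15], and a penalized maximum principle in the manner of [14].

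Section 2 reformulates the question in terms of an angle. Section 3 constructs test functionals, and Section 4 proves the obstruction. Section 5 contains the trace theorem and Section 6 the estimates of canonical correlations. In Section 7 we return to the circle.

## 2. The angle between two boundary problems

### 2.1. Context and notations

Throughout, $\tau$ is a finite positive $O(d)$-invariant measure, not carried by the origin, with moments of all orders. The kernel is

$$K(x,x')=\int e^{i\xi\cdot(x-x')}d\tau(\xi).$$

We complexify all spaces, which changes no angle. Then $\mathcal H$ consists of the functions $h(x)=\int e^{ix\cdot\xi}g(\xi)\,d\tau(\xi)$, with $\|h\|_{\mathcal H}=\|g\|_{L^2(\tau)}$. A compactly supported distribution $u$ defines an element of the dual $\mathcal H'$, and

$$\|u\|^2=\int|\hat u|^2d\tau,\qquad\hat u(\xi)=u(x\mapsto e^{i\xi\cdot x}).$$

On $\mathbb C^d$, the product $z\cdot z'$ is bilinear and $|z|$ is the Hermitian norm. We write $\mathbb E_k$ for the mean over the sphere $|\xi|=k$. The positive constants $c$ and $C$ may change from line to line.

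### 2.2. Canonical correlations

Let $\mathcal D$ and $\mathcal N$ be the closed subspaces of $\mathcal H'$ spanned by the functionals $h\mapsto h(x)$ and $h\mapsto\partial_nh(x)$, $x\in\Gamma$, respectively. A functional belongs to $\mathcal D$ exactly when it vanishes on every $h$ with $h|_\Gamma=0$, and similarly for $\mathcal N$. With $P_{\mathcal D}$ the orthogonal projection onto $\mathcal D$, the *canonical correlations* are

$$c_j=\inf_{\mathcal M}\ \sup_{0\neq u\in\mathcal M}\frac{\|P_{\mathcal D}u\|}{\|u\|},\qquad c_\infty=\lim_{j\to\infty}c_j,$$

where $\mathcal M$ runs over the closed subspaces of $\mathcal N$ of codimension less than $j$.

**Proposition 2.1.** — *The following are equivalent:*

1. *the two problems are compatible;*
2. $c_1<1$;
3. *there is a bounded operator $Q$ on $\mathcal H$ with $Qh=0$ and $\partial_nQh=\partial_nh$ on $\Gamma$.*

*Proof.* — Compatibility means that the natural map $\mathcal H\to\mathcal D'\times\mathcal N'$ is onto. This holds exactly when its adjoint $(u,u')\mapsto u+u'$ is bounded below, that is, when $c_1<1$. A bounded right inverse then provides $Q$. Conversely, given $Q$, take $h=h_0+Q(h_1-h_0)$. □

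## 3. A family of test functionals

### 3.1. An exact identity

Place the origin at a point of $\Gamma$ where $\kappa$ is attained. Choose the axes so that $\Gamma$ is locally the graph

$$x_d=\tfrac12\sum_{i<d}\kappa_ix_i^2+O(|x'|^3),\qquad x'=(x_1,\dots,x_{d-1}),\quad\kappa_1=\kappa>0 .$$

The tangential part $Z=e_d-(n\cdot e_d)n$ of $e_d$ vanishes at the origin. Its linear part in the coordinates $x'$ is $\operatorname{diag}(\kappa_i)$. There is a real-analytic curve $\gamma$ in $\Gamma$ such that

$$\gamma(w)=we_1+w^2g(w),\qquad\kappa w\gamma'(w)=Z(\gamma(w)). \tag{3.1}$$

Indeed, $|j\kappa-\kappa_i|\geqslant\kappa$ for $j\geqslant2$. Hence $\kappa w\partial_w-\operatorname{diag}(\kappa_i)$ has an inverse of norm at most $1/\kappa$ on the absolutely convergent power series that are $O(w^2)$. The contraction principle then solves (3.1) on a small disc.

Define

$$u_m(h)=\frac{d^m}{dw^m}h(\gamma(w))\Big|_{w=0},\qquad p_m=\hat u_m,\qquad\sigma_m^2=\frac{\int\xi_d^2|p_m|^2d\tau}{\int|p_m|^2d\tau}.$$

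**Proposition 3.1.** — *There is $u_m'\in\mathcal N$ with $\hat u_m'=(i\xi_d-\kappa m)p_m$. If $\|u_m\|\ne0$, then*

$$\frac{\|P_{\mathcal D}u_m'\|^2}{\|u_m'\|^2}\geqslant\frac{\kappa^2m^2}{\kappa^2m^2+\sigma_m^2}. \tag{3.2}$$

*Proof.* — By (3.1),

$$(\partial_dh)\circ\gamma-\kappa w\,(h\circ\gamma)'=\big((n\cdot e_d)\,\partial_nh\big)\circ\gamma .$$

Let $u_m'(h)$ be the $m$-th derivative of this function at $0$. The right side shows that $u_m'\in\mathcal N$, and the left side gives $\hat u_m'$. Now (3.2) follows from $u_m\in\mathcal D$ and from

$$\operatorname{Re}(u_m'|u_m)=-\kappa m\|u_m\|^2,\qquad\|u_m'\|^2=(\kappa^2m^2+\sigma_m^2)\|u_m\|^2.\qquad\square$$

### 3.2. Behaviour on large spheres

**Proposition 3.2.** — *There is $C_0$ such that, for $m$ large and $k\geqslant C_0m$,*

$$k^{2m}e^{-C(m^2/k+\log m)}\leqslant\mathbb E_k|p_m|^2\leqslant\sup_{|\xi|\leqslant k}|p_m|^2\leqslant k^{2m}e^{C(m^2/k+\log m)}, \tag{3.3}$$

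$$\frac{\mathbb E_k\,\xi_d^2|p_m|^2}{\mathbb E_k|p_m|^2}\leqslant C\Big(\frac{k^2}m+\frac{m^4}{k^2}\Big). \tag{3.4}$$

*For each fixed $c>0$, the left side of (3.4) is equivalent to $k^2/2m$ as $m\to\infty$, uniformly for $k\geqslant cm^{3/2}$.*

*Proof.* — We start from

$$p_m(\xi)=\frac{m!}{2\pi i}\oint e^{i\xi\cdot\gamma(w)}w^{-m-1}dw.$$

The contour $|w|=m/k$ gives, for $|\xi|\leqslant k$,

$$|p_m(\xi)|\leqslant C\sqrt m\,k^m\exp\big(-m(1-|\xi_1|/k)+Cm^2/k\big). \tag{3.5}$$

This proves the upper bound in (3.3).

Next let $|\xi|=k$ and $\xi_1\geqslant k/2$. The opposite cap is the same, because $|p_m|$ is even. Write $\xi=\xi_1(1,\theta)$ with $|\theta|\leqslant\sqrt3$, and substitute $w=\varepsilon\zeta$ with $\varepsilon=m/(i\xi_1)$:

$$p_m(\xi)=\frac{m!\,\varepsilon^{-m}}{2\pi i}\oint\exp\Big(m\big[\zeta-\log\zeta+\varepsilon\zeta^2(1,\theta)\cdot g(\varepsilon\zeta)\big]\Big)\frac{d\zeta}\zeta .$$

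For small $\varepsilon$, the bracket has a nondegenerate critical point near $1$. Its critical value is $1+G(\varepsilon,\theta)$, where $G$ is holomorphic, real for real arguments, and zero for $\varepsilon=0$. On the circle centred at $0$ through this point, the real part of the bracket has its unique maximum there, and the maximum is nondegenerate, since this is so for $\varepsilon=0$. The saddle-point method therefore gives, uniformly,

$$|p_m(\xi)|=\xi_1^m\,e^{m\operatorname{Re}G(\varepsilon,\theta)}\big(1+O(|\varepsilon|+1/m)\big).$$

Since $\varepsilon$ is purely imaginary, $\operatorname{Re}G$ is the even part of $G$ in $\varepsilon$. Also $\varepsilon^2=-\eta^2(1+|\theta|^2)$, where $\eta=m/k$. Hence $\operatorname{Re}G$ is $O(\eta^2)$ in $C^1$ norm as a function of $\theta$. We obtain $|p_m(ke_1)|=k^me^{O(1+m\eta^2)}$ and

$$\frac{|p_m(\xi)|^2}{|p_m(ke_1)|^2}=(1+|\theta|^2)^{-m}\exp O\big(m\eta^2|\theta|+\eta+1/m\big). \tag{3.6}$$

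The integral of (3.6) over $|\theta|\leqslant m^{-1/2}$ is at least $cm^{-(d-1)/2}e^{-C\sqrt m\eta^2}$. This gives the lower bound in (3.3). By (3.5), the zone $|\xi_1|<k/2$ then has relative weight at most $e^{-m/2}$ if $C_0$ is large.

For $|\theta|\geqslant C'\eta^2$, with $C'$ large, (3.6) is at most $Ce^{-m|\theta|^2/4}$. This region thus contributes at most

$$Cm^{-1}\exp\big(C\sqrt m\eta^2-C'^2m\eta^4/8\big)\leqslant C/m$$

to the weighted mean of $|\theta|^2$. The rest of the cap contributes at most $C'^2\eta^4$, and (3.4) follows.

Finally, if $k\geqslant cm^{3/2}$, then $m\eta^2$ is bounded. By (3.6), each coordinate of $\sqrt m\,\theta$ converges, with its second moment, to a centred Gaussian variable of variance $1/2$. □

## 4. The obstruction for smooth kernels

**Theorem 4.1.** — *If $\tau$ satisfies (1.1), then $c_1=1$ for every $\Gamma$. Equivalently, there is $h\in\mathcal H$ such that no element of $\mathcal H$ has both the values of $h$ and a zero normal derivative on $\Gamma$.*

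The proof occupies the rest of this section. We normalize $\tau$ to be a probability and distinguish three cases according to the value of

$$b=\sup\Big\{r\geqslant0:\int e^{2r|\xi|}d\tau<\infty\Big\}.$$

### 4.1. The case $b=0$

Let $k_m=(\int|\xi|^{2m}d\tau)^{1/2m}$. Condition (1.1) gives $k_m=o(m^{3/2})$, and $b=0$ means that $k_m/m$ is unbounded.

Start from an index where $k_m/m$ is large, and replace $m$ by $2m$ as long as $k_{2m}>4k_m$. Each replacement increases both $k_m/m$ and $k_m/m^2$. Since $k_m/m^2\to0$, the process stops. We obtain a sequence of indices along which

$$k_m/m\to\infty,\qquad k_{2m}\leqslant4k_m .$$

Fix a large number $T\geqslant C_0$. For $m$ large, (3.3) gives

$$(k/2)^{2m}\leqslant\mathbb E_k|p_m|^2\leqslant(2k)^{2m}\quad(k\geqslant Tm),\qquad|p_m(\xi)|\leqslant(2Tm)^m\quad(|\xi|\leqslant Tm).$$

Along our sequence, it follows that $\|u_m\|^2\geqslant(k_m/3)^{2m}$. We split $\int\xi_d^2|p_m|^2d\tau$ into three parts.

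- The ball $|\xi|\leqslant Tm$ contributes at most $(Tm)^2(2Tm)^{2m}=o(\|u_m\|^2)$.
- The region $|\xi|\geqslant200k_m$ contributes at most
$$4^m(200k_m)^{2-2m}k_{2m}^{4m}\leqslant(200k_m)^2(k_m/6)^{2m}=o(\|u_m\|^2).$$
- By (3.4), the remaining region contributes at most $C(k_m^2/m+m^2/T^2)\|u_m\|^2$.

Thus $\limsup\sigma_m^2/m^2\leqslant C/T^2$ along the sequence, with $C$ independent of $T$. Letting $T\to\infty$ and using (3.2), we obtain $c_1=1$.

### 4.2. Continuation of the normal, and the case $b=\infty$

Suppose now that $b>0$ and, for a contradiction, that the operator $Q$ of Proposition 2.1 exists. The elements of $\mathcal H$ are holomorphic in the tube $\mathcal T=\{|\operatorname{Im}z|<b\}$. Since $\tau$ is not carried by a hyperplane, their gradients at any point of $\mathcal T$ fill $\mathbb C^d$. On $\Gamma$ we have $\nabla Qh=nn^T\nabla h$.

The common zeros of the functions $Qh$ form a proper analytic subset of $\mathcal T$, which contains the local complexification of $\Gamma$. Let $V$ be the irreducible component containing this complexification. It is closed in $\mathcal T$ and has dimension $d-1$. Every holomorphic function on $\mathcal T$ that vanishes on $\Gamma$ vanishes on $V$.

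**Proposition 4.2.** — *The hypersurface $V$ is smooth. The normal extends to a holomorphic vector $n$ on $V$, defined locally up to sign, such that*

$$T_zV=\{L:n\cdot L=0\},\qquad n\cdot n=1,\qquad\nabla Qh=nn^T\nabla h,\qquad|n|^2\leqslant\|Q\| .$$

*Proof.* — Near a point of $V$, choose $h_1,\dots,h_d$ with independent gradients and define a matrix $\Pi$ by $\nabla Qh_i=\Pi\nabla h_i$. After clearing denominators, the identities

$$\nabla Qh=\Pi\nabla h,\qquad\Pi=\Pi^T=\Pi^2,\qquad\operatorname{tr}\Pi=1$$

hold on $\Gamma$, hence on $V$. So $\Pi$ does not depend on the $h_i$, and $\Pi=nn^T$ with $n\cdot n=1$. At each point of $V$, some $Qh$ therefore has a nonzero gradient, parallel to $n$. This proves smoothness and identifies the tangent space.

For fixed $z$ and $e\in\mathbb C^d$, the functional $h\mapsto e\cdot\nabla h(z)$ has squared norm $\bar e\cdot\Sigma e$, where $\Sigma$ is real and positive definite. Composing this functional with $Q$ replaces $e$ by $\Pi e$. Hence

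$$\|Q\|^2\geqslant(\bar n\cdot\Sigma n)(\bar n\cdot\Sigma^{-1}n)\geqslant|n|^4.\qquad\square$$

For a real unit vector $e$, the field $Z_e=e-(n\cdot e)n$ is thus holomorphic, bounded and tangent to $V$. If $b=\infty$, then $V$ is closed in $\mathbb C^d$, so the complex integral curves of $Z_e$ are entire. Their derivatives are bounded, hence constant. Taking $e$ tangent to $\Gamma$ at some point, we find a real straight line in the compact set $\Gamma$, which is absurd.

### 4.3. The case $0<b<\infty$

After a dilation, $b=1$. We first need an inequality for polynomials.

**Proposition 4.3.** — *Let $y\in\mathbb R^d$ with $|y|\geqslant1/2$, and let $e\perp y$ be a real unit vector. For every polynomial $p$ of degree at most $m$ and every $k>0$,*

$$\mathbb E_k\big[(e\cdot\xi)^2|p|^2e^{-2y\cdot\xi}\big]\leqslant C(m+1)k\;\mathbb E_k\big[|p|^2e^{-2y\cdot\xi}\big],$$

*where $C$ depends only on $d$.*

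*Proof.* — Put $s=1+y\cdot\xi/(|y|k)\in[0,2]$, so that $(e\cdot\xi)^2\leqslant2k^2s$. Averaging $|p|^2$ over the orthogonal maps that fix $y$ gives a polynomial $P(s)$ of degree at most $2m$, nonnegative on $[0,2]$. Set

$$s_0=\frac{m+1}{2|y|k},\qquad w(s)=(s(2-s))^{(d-3)/2},\qquad I=\int_0^2P\,e^{-(m+1)s/s_0}w\,ds.$$

It suffices to show that inserting the factor $s/s_0$ in this integral gives at most $CI$. We may assume $s_0\leqslant1$.

Let $\bar P$ be the mean of $P$ on $[s_0/2,s_0]$. Then $I\geqslant ce^{-m}s_0^{(d-1)/2}\bar P$. The inequalities of Markov and Chebyshev give $P(s)\leqslant(Cs/s_0)^{2m+2}\bar P$ for $s\geqslant s_0$. Hence, for a large constant $C'$ and $s\geqslant C's_0$,

$$(s/s_0)P(s)e^{-(m+1)s/s_0}\leqslant I\,s_0^{-(d-1)/2}e^{-s/2s_0}.$$

The integral of the right side against $w$ is at most $CI$. The range $s\leqslant C's_0$ contributes at most $C'I$. □

**Proposition 4.4.** — *On $V$, with $y=\operatorname{Im}z$,*

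$$|n\cdot y|^2\,(|n|^2-1)\leqslant C(1-|y|). \tag{4.1}$$

*Proof.* — Fix $z\in V$ and let $\delta=1-|y|$. As $n$ is bounded, we may assume $\delta\leqslant1/2$. Let $e\perp y$ be a real unit vector, and let $\varphi(s)$ be the integral curve of $Z_e$ with $\varphi(0)=z$. Expand

$$h(\varphi(s))=\sum_ma_m(h)s^m.$$

Each $\hat a_m$ is $e^{i\xi\cdot z}$ times a polynomial of degree at most $m$. On $V$ we have $Z_eh=\partial_e(h-Qh)$, so that $(m+1)a_{m+1}(h)=a_m(\partial_e(h-Qh))$. Proposition 4.3 then yields

$$\|a_{m+1}\|^2\leqslant\frac C{m+1}\int|\xi|\,|\hat a_m|^2d\tau . \tag{4.2}$$

Let $r>0$ be the radius of convergence of $\sum\hat a_ms^m$ in $L^2(\tau)$. For $\tau$-almost every $\xi$, both functions $e^{\pm i\xi\cdot\varphi(s)}$ extend holomorphically to $|s|<r$. Their product is $1$, so they have no zeros and $\xi\cdot\varphi$ extends too. Thus $\varphi$ extends to this disc and $e^{i\xi\cdot\varphi(s)}\in L^2(\tau)$. By isotropy, this forces $|\operatorname{Im}\varphi|\leqslant1$.

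For each real unit vector $v$, the function $1-v\cdot\operatorname{Im}\varphi$ is therefore harmonic and nonnegative. Its value at $0$ is at least $\delta$, with equality for $v=y/|y|$. Harnack's inequalities give

$$|y\cdot\varphi'(0)|\leqslant2\delta/r,\qquad|\operatorname{Im}\varphi(s)|\leqslant1-\delta/3\quad\text{for }|s|\leqslant r/2 . \tag{4.3}$$

We claim that $1/r\leqslant C\delta^{-1/2}$, and may assume $r<\infty$. Cauchy's inequality gives $|\hat a_m(\xi)|\leqslant(2/r)^me^{(1-\delta/3)|\xi|}$. For $|\xi|\geqslant8m/\delta$, this is at most $(2r)^{-m}e^{(1-\delta/12)|\xi|}$. Splitting the integral in (4.2) at that radius, we obtain

$$\|a_{m+1}\|\leqslant C\delta^{-1/2}\|a_m\|+C_\delta(2r)^{-m},$$

where $C$ does not depend on $z$. Hence $1/r\leqslant\max(C\delta^{-1/2},1/(2r))$, which proves the claim.

Since $y\cdot\varphi'(0)=-(n\cdot e)(n\cdot y)$, (4.3) now gives $|n\cdot e|\,|n\cdot y|\leqslant C\sqrt\delta$. So $|n_\perp|^2|n\cdot y|^2\leqslant C\delta$, where $n_\perp$ is the component of $n$ orthogonal to $y$. Finally, $n\cdot n=1$ implies $|n|^2\leqslant1+2|n_\perp|^2$. □

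*End of the proof of Theorem 4.1.* — If $|n|=1$ on $V$, then $n$ is real and holomorphic, hence locally constant. This is impossible for a compact $\Gamma$. Thus $\sup_V|n|^2=1+3\eta$ with $\eta>0$.

Put $F=n\cdot y$ and $\ell=1-|y|^2$. By (4.1), $|F|^2/\ell$ is bounded by a constant $C_1$ on $V'=\{|n|^2\geqslant1+\eta\}$. Choose $T\geqslant1$ with $T\eta>C_1+1$. For $\epsilon>0$, the function

$$\Psi=|F|^2/\ell+T|n|^2+\epsilon\log\ell-\epsilon|z|^2$$

attains its maximum on $V'$, because $V'$ is closed in $\mathcal T$. Comparison with a fixed point where $|n|^2>1+2\eta$ shows that, for small $\epsilon$, we have $|n|^2>1+\eta$ at the maximum. It is therefore a local maximum on $V$.

Take a holomorphic curve in $V$ through this point, with unit velocity $L$, and let $n'$ be the derivative of $n$ along it. At the point,

$$\bar\partial F=\tfrac i2\,n\cdot\bar L,\qquad\partial\bar\partial F=\tfrac i2\,n'\cdot\bar L,\qquad\bar\partial\ell=-i\,y\cdot\bar L,\qquad\partial\bar\partial\ell=-\tfrac12 .$$

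Direct differentiation gives

$$\partial\bar\partial\frac{|F|^2}\ell=\frac{|\partial F-F\partial\ell/\ell|^2+|\bar\partial F-F\bar\partial\ell/\ell|^2+2\operatorname{Re}(\bar F\,\partial\bar\partial F)}\ell+\frac{|F|^2}{2\ell^2}.$$

Moreover, $\partial\bar\partial|n|^2=|n'|^2\geqslant|F||n'|/\ell-|F|^2/(4\ell^2)$. The inequality $4\ell\,\partial\bar\partial\Psi\leqslant0$ thus implies

$$\Big|n\cdot\bar L+\frac{2F\,y\cdot\bar L}\ell\Big|^2+\frac{|F|^2}\ell\leqslant\epsilon\Big(6+\frac{4|y\cdot L|^2}\ell\Big). \tag{4.4}$$

We take $L=L_0/|L_0|$, where $L_0=\bar n-|n|^2n$. This vector satisfies

$$n\cdot L_0=0,\qquad n\cdot\bar L_0=1-|n|^4,\qquad|L_0|^2=|n|^2(|n|^4-1),\qquad y\cdot L_0=\bar F-|n|^2F .$$

So $L$ is tangent to $V$, $|n\cdot\bar L|\geqslant c$ and $|y\cdot L|\leqslant C|F|$, with constants independent of $\epsilon$. For small $\epsilon$, (4.4) gives first $|F|^2/\ell\leqslant12\epsilon$ and then $|n\cdot\bar L|\leqslant C\sqrt\epsilon$. This is a contradiction. □

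## 5. A trace theorem

In this section $d\tau=S\,d\xi$, with $S$ given by (1.2) and $\alpha\leqslant2/3$. We write $\mathcal H_\beta$ for $\mathcal H$ when $\beta$ varies, and set

$$\mu=1-\alpha/2,\qquad r=\max(0,2\alpha-1).$$

Thus $r<\alpha\leqslant\mu$. The inequality $\alpha\leqslant\mu$ is where the exponent $2/3$ enters.

### 5.1. Three operators

Let $\omega=\sqrt S=e^{-\phi}$. We represent a compactly supported distribution $u$ by the function $v=\omega(D)u$. Up to a fixed factor, which we ignore, the norm of $u$ in $\mathcal H'$ is the norm $\|v\|$ in $L^2(\mathbb R^d)$. The Sobolev norm $\|v\|_s$ is the norm of $u$ in $\mathcal H'_{\beta-2s}$. An operator has *order* $\nu$ if it maps $H^{s+\nu}$ boundedly into $H^s$ for all $s$.

Let $\mathcal G$ be the space of compactly supported Gevrey functions of index $5/4$. Their Fourier transforms satisfy $|\mathcal Fg(\theta)|\leqslant Ce^{-c|\theta|^{4/5}}$, so that $\mathcal G\subset\mathcal H$. Fix a real $t\in\mathcal G$ equal to the signed distance to $\Gamma$ near $\Gamma$, and let $X=\nabla t\cdot\nabla$.

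To a function $m(\xi,\theta)$ we associate the operator

$$v\longmapsto\mathcal F^{-1}\Big[\zeta\mapsto(2\pi)^{-d}\int\mathcal Ft(\zeta-\xi)\,m(\xi,\zeta-\xi)\,\mathcal Fv(\xi)\,d\xi\Big].$$

We write $m=O_\nu$ if $|m|\leqslant C\langle\xi\rangle^\nu e^{C|\theta|^\alpha}$. The operator then has order $\nu$, by the inequalities of Peetre and Young.

Let $A$ and $B$ be associated with

$$m_A=\omega(\xi+\theta)/\omega(\xi),\qquad m_B=\big((\xi+\theta)\cdot\theta\big)\,m_A.$$

They represent the maps $u\mapsto tu$ and $u\mapsto-\operatorname{div}(u\nabla t)$. The latter is the transpose of $X$. Finally, viewing $S$ as a function of the radius, put

$$M(\xi)=\int_{|\xi|}^\infty S(k)\,k\,dk,\qquad q=M/S,\qquad W=A^*q(D)-q(D)A .$$

The function $q$ is positive and continuous, and $q\sim\langle\xi\rangle^{2\mu}/(a\alpha)$ at infinity.

**Proposition 5.1.** — *Let $H$ be the pseudodifferential operator of order $\alpha$ with symbol $\frac{a\alpha}2\langle\xi\rangle^{\alpha-2}\,\nabla^2t(x)(\xi,\xi)$. Modulo operators of order $r$,*

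$$W=-X\qquad\text{and}\qquad B=W+H .$$

*Proof.* — For $0\leqslant s\leqslant1$, the difference $\phi(\xi+s\theta)-\phi(\xi)$ is $O(1+|\theta|^\alpha)$. By Taylor's formula and Peetre's inequality, it also equals $s\nabla\phi(\xi)\cdot\theta+O(\langle\xi\rangle^{\alpha-2}\langle\theta\rangle^4)$. Since $|e^x-1-x|\leqslant x^2e^{|x|}$, we get

$$\big(\omega(\xi+s\theta)/\omega(\xi)\big)^{\pm1}=1\mp s\nabla\phi(\xi)\cdot\theta+O_{2\alpha-2}. \tag{5.1}$$

As $\nabla\phi=\frac{a\alpha}2\langle\xi\rangle^{\alpha-2}\xi+O_{-1}$, it follows that

$$m_B=\xi\cdot\theta-\tfrac{a\alpha}2\langle\xi\rangle^{\alpha-2}(\xi\cdot\theta)^2+O_r .$$

The first two terms give $-X$ and $H$. Next, $\nabla M=-S\xi$, so $W$ is associated with

$$\frac{M(\xi)-M(\xi+\theta)}{\omega(\xi)\omega(\xi+\theta)}=\int_0^1\frac{\omega(\xi+s\theta)^2}{\omega(\xi)\omega(\xi+\theta)}\,(\xi+s\theta)\cdot\theta\,ds .$$

By (5.1), the fraction under the integral is $1-(2s-1)\nabla\phi\cdot\theta+O_{2\alpha-2}$. Since $2s-1$ has mean zero, the integral is $\xi\cdot\theta+O_r$. □

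### 5.2. Cauchy data of any order

Let $\mathcal E_0$ be the space of functions $\omega(D)u$, where $u$ is a finite measure on $\Gamma$. For such a function $v$, the element $B^jv$ represents the functional $h\mapsto\int\partial_n^jh\,du$. In particular, $\mathcal E_0$ is dense in $\mathcal D$ and $B\mathcal E_0$ is dense in $\mathcal N$.

Set $\mathcal E_j=\mathcal E_0+\dots+B^j\mathcal E_0$ and $\mathcal E_{-1}=\{0\}$. Since $t=0$ on $\Gamma$ and $|\nabla t|=1$ near $\Gamma$,

$$A\mathcal E_0=\{0\},\qquad AB-BA=I\ \text{ on }\mathcal E_j,\qquad A\mathcal E_j\subset\mathcal E_{j-1}. \tag{5.2}$$

**Theorem 5.2.** — *Let $0<\alpha\leqslant2/3$. For every $\Gamma$ and every $J\geqslant0$, the map $h\mapsto(h,\partial_nh,\dots,\partial_n^Jh)|_\Gamma$ sends $\mathcal H_\beta$ onto*

$$\prod_{j=0}^J\mathcal H_{\beta-j(2-\alpha)}\big|_\Gamma .$$

*In particular, the Dirichlet and Neumann problems are compatible.*

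*Proof.* — We show by induction on $j$ that, for all real $s$ and all $v\in\mathcal E_j$,

$$\|Av\|_{s+\mu}\leqslant C\|v\|_s,\qquad\|Bv\|_s\leqslant C\|v\|_{s+\mu}. \tag{5.3}$$

Changing $s$ amounts to changing $\beta$, so each inequality need only be proved for $s=0$. Assume both on $\mathcal E_{j-1}$, and let $v\in\mathcal E_j$. We write $q$ for $q(D)$. The operator $B-W$ has order $\alpha\leqslant\mu$, and $A^*q=W+qA$. Therefore

$$c\|Av\|_\mu^2\leqslant(A^*qAv|v)\leqslant C\big(\|BAv\|+\|Av\|_\mu+\|A^2v\|_{2\mu}\big)\|v\|\leqslant C\|Av\|_\mu\|v\| .$$

This is the first inequality. Next, (5.2) gives

$$(Wv|Bv)=(qv|v+BAv)-(qAv|Bv). \tag{5.4}$$

The inequalities already proved give $\|BAv\|_\mu\leqslant C\|Av\|_{2\mu}\leqslant C\|v\|_\mu$. Hence

$$\|Bv\|^2=(Wv|Bv)+((B-W)v|Bv)\leqslant C\|v\|_\mu^2+C\|v\|_\mu\|Bv\|,$$

and the second inequality follows.

Now let $v=\sum_{j\leqslant J}B^jv_j$ with $v_j\in\mathcal E_0$. By (5.2), $A^Jv=J!\,v_J$. So (5.3) gives $\|B^Jv_J\|\leqslant C\|v_J\|_{J\mu}\leqslant C\|v\|$. Subtracting the last term and repeating, we obtain

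$$\Big\|\sum_{j\leqslant J}B^jv_j\Big\|\asymp\sum_{j\leqslant J}\|v_j\|_{j\mu}. \tag{5.5}$$

Write $v_j=\omega(D)u_j$. By the Hahn–Banach theorem, continuous functions $f_0,\dots,f_J$ on $\Gamma$ are the Cauchy data of an element of $\mathcal H_\beta$ exactly when $\sum_j\int f_j\,du_j$ is bounded by a multiple of the left side of (5.5). Likewise, a bound by the right side means exactly that $f_j\in\mathcal H_{\beta-2j\mu}|_\Gamma$ for each $j$. □

## 6. Consequences for Gaussian fields

We keep the notations of Section 5. For $v\in\mathcal E_0$, the vector $Wv=A^*qv$ is orthogonal to $\mathcal D$, because $A\mathcal E_0=\{0\}$. With Proposition 5.1 and (5.5), this gives

$$\|P_{\mathcal D}(Bv-Hv)\|\leqslant C\|v\|_r,\qquad\|Bv\|\asymp\|v\|_\mu . \tag{6.1}$$

We shall use the standard symbolic calculus and Gårding's inequality [7, Section 18.1].

### 6.1. Localization

Let $v=\omega(D)u$, and let $\psi\in\mathcal G$ equal $1$ near the support of $u$. Then $\psi u=u$. Applying (5.1) with $\psi$ in place of $t$, we find

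$$v=\psi v+R_\psi v,\qquad\text{with }R_\psi\text{ of order }\alpha-1 . \tag{6.2}$$

This localizes $v$ in space. The next statement localizes it in frequency.

**Proposition 6.1.** — *For $k\geqslant1$, there is a subspace $\mathcal E_0(k)$ of $\mathcal E_0$, of codimension at most $Ck^{d-1}$, on which*

$$\|v\|_s\leqslant Ck^{s-s'}\|v\|_{s'}\qquad(0\leqslant s\leqslant s'\leqslant1).$$

*Proof.* — There is $\varrho>0$ such that, near each of its points, $\Gamma$ is the graph of a function of the tangential coordinates $x'$ that is holomorphic and bounded on the polydisc of radius $\varrho$. Choose finitely many $\chi_i\in\mathcal G$ with sum $1$ on $\Gamma$, each supported in such a chart within distance $\varrho/4$ of its centre.

On the corresponding piece of $\Gamma$ we have

$$e^{i\xi\cdot x}=\sum_\nu b_{i,\nu}(\xi)\,x'^\nu,\qquad|b_{i,\nu}(\xi)|\leqslant e^{C|\xi|}\varrho^{-|\nu|}.$$

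Multiplication by $\chi_i$ maps the bounded holomorphic functions on the polydisc of radius $\varrho/2$ into $\mathcal G\subset\mathcal H$. It is continuous into $\mathcal H$ by the closed graph theorem. Hence $\|\chi_ix'^\nu\|_{\mathcal H}\leqslant C(\varrho/2)^{|\nu|}$.

Define $\mathcal E_0(k)$ by the conditions $u(\chi_ix'^\nu)=0$ for all $i$ and $|\nu|\leqslant C'k$. If $C'$ is large, they imply $|\hat u(\xi)|\leqslant Ce^{-k}\|v\|$ for $|\xi|\leqslant k$. Thus $\|v\|_s\leqslant k^{s-s'}\|v\|_{s'}+Ce^{-k}\|v\|$. □

### 6.2. Size of the canonical correlations

**Theorem 6.2.** — *Let the spectral density be (1.2). For every $\Gamma$:*

1. *if $\alpha<2/3$, then $c_j\asymp j^{-(2-3\alpha)/(2d-2)}$;*
2. *if $\alpha=2/3$, then $c_\infty^2=\dfrac{2a^3\kappa^2}{27+2a^3\kappa^2}$.*

*Proof.* — *Upper bound in 1.* On $\mathcal E_0(k)$, (6.1) gives

$$\|P_{\mathcal D}Bv\|\leqslant C\|v\|_\alpha\leqslant Ck^{\alpha-\mu}\|Bv\|.$$

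The closure of $B\mathcal E_0(k)$ has codimension at most $Ck^{d-1}$ in $\mathcal N$. Since $\mu-\alpha=1-3\alpha/2$, this is the required bound.

*Lower bound in 1.* At a point of $\Gamma$ farthest from the origin, $\nabla^2t$ is positive definite on the tangent plane. Hence, for $C$ large, the operator

$$H'=H+CX^*\langle D\rangle^{\alpha-2}X$$

has a positive principal symbol of order $\alpha$ on a small ball $U$ around this point. Take a real $\chi\in\mathcal G$, supported in $U$ and equal to $1$ on the piece of $\Gamma$ above a small cube $I$ of the tangent plane.

For a large integer $k$, consider the measures $u=\chi f(x')\,dx'$ on $\Gamma$, where $f$ is a trigonometric polynomial with period cube $I$ and degree at most $k$ in each variable. Testing $u$ on $\chi\bar f$, whose norm in $\mathcal H$ is at most $Ce^{Ck^\alpha}\|f\|_{L^2(I)}$, gives

$$\|v\|\geqslant ce^{-Ck^\alpha}\|f\|_{L^2(I)}.$$

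On the other hand, $|\hat u|\leqslant C\|f\|_{L^2(I)}$. So, for $C'$ large, the frequencies $|\xi|\geqslant C'k$ contribute at most $\|v\|$ to $\|v\|_\mu$. It follows that $\|v\|_\mu\leqslant Ck^\mu\|v\|$.

Intersect this space, of dimension $(2k+1)^{d-1}$, with $\mathcal E_0(\epsilon k)$ for a small fixed $\epsilon$. We obtain a space of dimension at least $k^{d-1}$ on which $\|v\|_s\asymp k^s\|v\|$ for $0\leqslant s\leqslant\mu$.

Gårding's inequality for $H'$, together with (6.2) for a cutoff supported in $U$, gives

$$\operatorname{Re}(H'v|v)\geqslant c\|v\|_{\alpha/2}^2-C\|v\|\,\|v\|_r .$$

The same inequality holds for $H$. Indeed, $(H'v|v)-(Hv|v)=C\|Xv\|_{-\mu}^2$, and $\|Xv\|_{-\mu}\leqslant C\|v\|$ by Proposition 5.1 and (5.3). Since $v\in\mathcal D$ and $r<\alpha$, (6.1) yields, on our space and for $k$ large,

$$\|P_{\mathcal D}Bv\|\geqslant\frac{|(Bv|v)|}{\|v\|}\geqslant ck^\alpha\|v\|\geqslant ck^{\alpha-\mu}\|Bv\| .$$

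Thus $c_j\geqslant ck^{\alpha-\mu}$ for $j\leqslant k^{d-1}$.

*Upper bound in 2.* Here $\alpha=\mu=2/3$. Let $v\in\mathcal E_0(k)$ be normalized by $(qv|v)=1$, and let $k\to\infty$. Uniformly in $v$, we have $\|v\|_s\to0$ for $s<\mu$, and $\|v\|_\mu^2\to a\alpha=2a/3$.

On $\Gamma$, the norm of the Hessian of $t$ is at most $\kappa$. Using (6.2) with cutoffs supported arbitrarily close to $\Gamma$, and Gårding's inequality, we get

$$\|Hv\|^2\leqslant\Big(\frac{a\kappa}3\Big)^2\|v\|_\mu^2+o(1)=\frac{2a^3\kappa^2}{27}+o(1). \tag{6.3}$$

The principal symbol of $X$ is imaginary and that of $H$ is real. So $X^*H+H^*X$ has order $\alpha$, and $\operatorname{Re}(Hv|Xv)=O(\|v\|_{\alpha/2}^2)=o(1)$. By (5.4), $(Wv|Bv)=1$. Proposition 5.1 now gives

$$\|Bv\|^2=1+\operatorname{Re}(Hv|Hv-Xv)+o(1)=1+\|Hv\|^2+o(1).$$

By (6.1), $\|P_{\mathcal D}Bv\|\leqslant\|Hv\|+o(1)$. As $x\mapsto x/(1+x)$ is increasing, (6.3) gives the upper bound.

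*Lower bound in 2.* We use the functionals of Section 3. By (3.3), the radial density of $|p_m|^2d\tau$ at $k=sm^{3/2}\geqslant C_0m$ is

$$m^{3m}\exp\Big(m\,(2\log s-as^{2/3})+O(\sqrt m/s+\log k)\Big).$$

Here $\sqrt m/s\leqslant m/C_0$, and the ball $|\xi|\leqslant C_0m$ has mass at most $(Cm)^{2m}$. The function $2\log s-as^{2/3}$ has a unique maximum, at $s^2=27/a^3$, and tends to $-\infty$ at both ends. The relative mass outside any neighbourhood of this value of $s$ is therefore exponentially small, even after multiplication by $|\xi|^2$.

The last assertion of Proposition 3.2 gives $\sigma_m^2/m^2\to27/(2a^3)$. Moreover, $u_m'/\|u_m'\|$ tends weakly to $0$, since its mass escapes to infinity. By (3.2),

$$c_\infty^2\geqslant\frac{\kappa^2}{\kappa^2+27/(2a^3)}.\qquad\square$$

### 6.3. Mutual information

Let $Y$ be the centred Gaussian field with covariance $K$. The spaces $\mathcal D$ and $\mathcal N$ are isometric to the Gaussian spaces generated by $Y|_\Gamma$ and $\partial_nY|_\Gamma$. By the theorem of Gelfand and Yaglom [4] (see also [8, Chapter IV]), the mutual information of these two fields is $-\frac12\sum_j\log(1-c_j^2)$.

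**Corollary 6.3.** — *For the density (1.2), with any $\alpha>0$, and for every $\Gamma$:*

1. *the Dirichlet and Neumann problems are compatible if and only if $\alpha\leqslant2/3$;*
2. *the canonical correlations tend to $0$ only if $\alpha\neq2/3$, and they do so whenever $\alpha<2/3$;*
3. *the mutual information of $Y|_\Gamma$ and $\partial_nY|_\Gamma$ is finite if and only if $d=2$ and $\alpha<1/3$.*

*Proof.* — The first two points follow from Theorems 4.1, 5.2 and 6.2. The information is finite exactly when $c_1<1$ and $\sum c_j^2<\infty$. By the same theorems, this means $\alpha<2/3$ and $2-3\alpha>d-1$. □

## 7. The example of the circle

Let $\Gamma$ be the circle of radius $R$. Following [3], let $\lambda_n^D$ and $\lambda_n^N$ be the eigenvalues of the two separate problems at the Fourier mode $n$, and let $\rho_n$ be those of the operator that couples them. Once the Neumann constraint has been imposed, the Dirichlet eigenvalues become [3, (7.10)]

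$$\lambda_n^{R1}=\lambda_n^D-\rho_n^2/\lambda_n^N .$$

Different modes are orthogonal, and the squared correlation within the mode $n$ is $1-\lambda_n^{R1}/\lambda_n^D$. So $\lambda_n^{R1}/\lambda_n^D$ is the share of the variance of this mode that survives the Neumann constraint. For the densities (1.2), our results give

$$\liminf_{n\to\infty}\frac{\lambda_n^{R1}}{\lambda_n^D}=\begin{cases}1&\text{if }\alpha<2/3,\\[2pt]\dfrac{27R^2}{27R^2+2a^3}&\text{if }\alpha=2/3,\end{cases}\qquad\qquad\inf_n\frac{\lambda_n^{R1}}{\lambda_n^D}=0\quad\text{if }\alpha>2/3 .$$

For the kernel $e^{-|x-x'|^2/\sigma^2}$ used in [3], the last statement can be checked directly. The mode $n$ of this kernel between the radii $r$ and $r'$ is $e^{-(r^2+r'^2)/\sigma^2}I_n(2rr'/\sigma^2)$. Let $l_n$ be its logarithm. At $r=r'=R$, the power series of the Bessel function $I_n$ gives $\partial_rl_n\sim n/R$ and $\partial_r\partial_{r'}l_n\sim4R^2/(\sigma^4n)$. Hence

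$$\frac{\lambda_n^{R1}}{\lambda_n^D}=\frac{\partial_r\partial_{r'}l_n}{\partial_r\partial_{r'}l_n+(\partial_rl_n)^2}\sim\frac{4R^4}{\sigma^4n^3}.$$

*Remark 7.1.* — The circle suggests an informal explanation of the threshold. The Bessel function $J_n(kR)$ passes from decay to oscillation in a zone of width of order $n^{1/3}$ around $k=n/R$. This is the Airy scale familiar from diffraction theory (see for instance [10]). The density (1.2) varies by a bounded factor across this zone exactly when $\alpha\leqslant2/3$.

*Remark 7.2.* — Theorem 4.1 applies to every isotropic spectral measure satisfying (1.1), whereas Theorem 5.2 uses the regularity of (1.2). The latter extends at once to densities bounded above and below by multiples of (1.2), since these define the same space $\mathcal H$. We do not claim that compatibility holds for every measure for which (1.1) fails.
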